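# Compressible Additive Evidence Has a Fixed-Size Recurrent State

Claude

*Autonomous unpublished manuscript*

**Abstract.** A history can be easy to compress once and hard to keep compressed, because each recompression adds error. We show that, for additive evidence, a deterministic rule can prevent this accumulation at every length. Consider nonnegative losses on an alphabet of $n$ examples, with the nonzero values of each loss within a factor $\Delta$. Suppose every weighted dataset has an offline coreset of $s$ examples at relative error $c\varepsilon/\log n$. Then one continuous rule maintains $O(s\log^2\frac{n\log\Delta}{\varepsilon})$ weighted examples at relative error $\varepsilon$ through any number of updates and merges. The stored examples need not have been observed. Up to these logarithmic factors in size and accuracy, the construction matches the best continuous offline summary. In any normed space, a $B$-bit quantizer for averages yields a recurrence with $O(B^6)$ coordinates and six times the error. For the gradient profile of logistic regression, at suitable polynomial radius and inverse-polynomial error, our state has polynomial size, while smooth affine recurrences with continuous readouts need exponential size on weighted data. On unrestricted alphabets, Boolean queries admit bounded deterministic replay at every additive error exactly when their Littlestone dimension is finite. The results bound retained state, not update time.

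## 1. Can evidence that compresses once stay compressed?

Jenkinson Alvarez (2026) identifies what a cumulative learner must retain: the sum of its per-example gradient functions. For smooth convex residual losses on unrestricted data, this sum has an exact continuous state of fixed size only when the loss is polynomial. At positive error, that paper gives an offline quantizer for ridge regression but no streaming counterpart.

The gap has a general cause. Exact equivalence classes of histories can be updated, as in the Myhill–Nerode theorem. Approximate equivalence is not transitive. A running mean of numbers in $[0,1]$, rounded at each step to the nearest multiple of $\varepsilon$, stops moving after $2/\varepsilon$ observations, although every rounding is accurate. The general deterministic remedy is merge-and-reduce, whose number of stored examples grows with the history.

Our question is: *when additive evidence can be compressed offline, can a recurrence of comparable, fixed size maintain it forever?*

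We prove that it can. Give every possible example a fixed priority, and permit a recompression only if its gain in priority pays for its error on every query. Errors then telescope. The difficulty is to show that such a recompression is available whenever the memory is too large. Linear programming duality turns this into a bound on ties between priorities, and offline compressibility supplies that bound.

Throughout, $c,C$ and implicit constants are absolute, and logarithms are natural.

## 2. A state theorem at positive error

Let $Z$ be an alphabet of $n\ge2$ examples. Let $\mathcal Q$ be a possibly infinite family of nonnegative functions on $Z$, called *queries*. For instance, $q(z)$ may be the loss of one parameter on example $z$. We assume that no example makes every query vanish, since such examples can be ignored.

A history is a finite list of observations $(a_i,z_i)$ with weights $a_i\ge0$. Its weight vector is $\mu=\sum_i a_i\mathbf 1_{z_i}$. Write
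$$|\mu|=\sum_z\mu_z,\qquad f(\mu)=\sum_z f(z)\mu_z .$$
A memory has *relative error* $\varepsilon$ if it returns every $q(\mu)$ within $\varepsilon q(\mu)$.

A *prefix summary* maps histories of each fixed length continuously into $\mathbb R^k$ and has an arbitrary decoder. A *mergeable recurrence* consists of a continuous input map $\iota(a,z)\in\mathbb R^k$, a continuous operation $\oplus$ on $\mathbb R^k$, and a decoder. Its guarantee must hold when observations are merged along any binary tree. Streaming is the case $S\leftarrow S\oplus\iota(a,z)$. The recurrence has no clock or random input. Fixed parameters and temporary workspace are not counted.

Let $\mathcal C$ be the convex cone generated by $\mathcal Q$. For $0<\gamma<1$, define the *box dimension* $v(\gamma)$ as the largest size of a set $A\subseteq Z$ such that, for some positive numbers $r_z$,
$$\mathcal C|_A\ \supseteq\ \prod_{z\in A}\big[(1-\gamma)r_z,\ (1+\gamma)r_z\big]. \tag{1}$$
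For sufficiently small $\gamma$, this is the linear dimension of the span of $\mathcal Q$.

**Theorem 1 (Approximate state size).** *Let $0<\varepsilon\le1/4$. Suppose the nonzero values of each query differ by a factor of at most $\Delta$, where $\Delta\ge3$.*

*(a) Every prefix summary with relative error $\varepsilon$ has at least $v(2\varepsilon)$ coordinates.*

*(b) A mergeable recurrence attains relative error $\varepsilon$ on all histories while storing at most*
$$m=C\,v\!\left(\frac{\varepsilon}{96\log 4n}\right)\log^2\frac{n\log\Delta}{\varepsilon}$$
*examples from $Z$ with nonnegative weights. Its state has $2m$ real coordinates.*

*(c) For at most $N$ unit-weight observations, a rounded version uses $O(m\log(nN\Delta/\varepsilon))$ bits and has relative error $2\varepsilon$.*

Let $s(\eta)$ be the least number such that every weighted dataset has a reweighted subset of at most that size with relative error $\eta$. This is the usual worst-case coreset size.

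**Corollary 2 (Offline coresets give recurrent coresets).** *For $0<\eta<1/2$, we have $v(2\eta)\le2s(\eta)$. Hence Theorem 1 holds with*
$$m=O\!\left(s\!\left(\frac{\varepsilon}{192\log 4n}\right)\log^2\frac{n\log\Delta}{\varepsilon}\right).$$

**A box obstructs both kinds of compression.** Let $A,r$ satisfy (1), with $|A|=k$. If $\xi$ and $\mu\ge0$ are supported on $A$, then
$$|q(\xi)|\le\eta\, q(\mu)\ \text{ for all }q\quad\Longrightarrow\quad \gamma\sum_z r_z|\xi_z|\le\eta\sum_z r_z\mu_z. \tag{2}$$
Indeed, the hypothesis extends to $\mathcal C$. Apply it to the two functions equal to $r(1\pm\gamma\operatorname{sign}\xi)$ on $A$, and use the triangle inequality.

For part (a), take $\gamma=2\varepsilon$. To each unit vector $u\in\mathbb R^A$, assign the history whose weights are the positive part $u^+$. With fewer than $k$ coordinates, the Borsuk–Ulam theorem gives $u$ and $-u$ the same summary. Then $|q(u)|\le\varepsilon q(u^++u^-)$ for all $q$. By (2), $\gamma\le\varepsilon$, a contradiction.

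For Corollary 2, take $\gamma=2\eta$ and $\mu_z=1/r_z$. Let $\nu$ be a coreset of $\mu$ with at most $s$ examples. Applying (2) to $\nu-\mu$ gives $\gamma(k-s)\le\eta k$, so $k\le2s$.

**Some dependence on the alphabet is necessary.** Take $Z=\{\pm1\}^d$ with queries $2\pm z_i$. Sampling gives $s(\eta)=O(\eta^{-2}\log 2d)$. Now consider product distributions whose means lie on the boundary of $[-1,1]^d$. Antipodal means give some query the values $3$ and $1$. Borsuk–Ulam therefore forces $d=\log_2n$ coordinates at any relative error below $1/2$.

## 3. Fixed priorities make repeated compression harmless

The upper bound depends on a class of ratios:
$$\Psi=\left\{\frac{f^+-f^-}{f^++f^-}:\ f^\pm\in\mathcal C,\ \ f^++f^->0\text{ on }Z\right\}.$$

**Lemma 3 (Priority construction).** *Let $0<\varepsilon\le1/4$ and $\delta=\varepsilon/(2\log4n)$. Let $\mathcal N$ be a finite sup-norm $\delta$-net of $\Psi$. There is a mergeable recurrence with relative error $\varepsilon$ that stores at most*
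$$m=\lceil 8\log(4|\mathcal N|)\rceil$$
*weighted examples in $2m$ coordinates. Its decoder is continuous. No bound on $\Delta$ is needed.*

Assume $m<n$, since otherwise we can store $\mu$ itself.

**One choice of priorities has few ties against every ratio.** We claim that there is a function $p:Z\to[0,\varepsilon/2]$ such that
$$p+\psi\ \text{ has at most $m$ maximizers, for every }\psi\in\Psi. \tag{3}$$

Take $p(z)=\delta E_z$, with independent standard exponential variables $E_z$. With probability at least $3/4$, all $E_z\le\log4n$, which gives the required range.

Fix $\psi'\in\mathcal N$. Condition on which $m$ examples have the largest values of $p+\psi'$, and on all the other values. Let $t$ be the largest of those other values. The top $m$ values are now independent, each conditioned to exceed $t$. By memorylessness, each exceeds $t+2\delta$ with probability at least $e^{-2}$. Thus the largest $m+1$ values lie within $2\delta$ of each other with probability at most
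$$(1-e^{-2})^m\le e^{-m/8}\le\frac1{4|\mathcal N|}.$$

If $p+\psi$ has $m+1$ maximizers, this event occurs for a net point within $\delta$ of $\psi$. A union bound shows that the range condition and (3) hold together with probability at least $1/2$. Fix such a $p$ once, for all histories.

**Admissible errors add without further loss.** Call $\xi\in\mathbb R^Z$ *admissible* if
$$|q(\xi)|\le q(p\xi)\qquad\text{for every }q\in\mathcal Q, \tag{4}$$
where $p\xi$ is the pointwise product. Admissible vectors form a convex cone. If $\mu,\nu\ge0$ and $\nu-\mu$ is admissible, then
$$|q(\nu)-q(\mu)|\le q(p\nu)\le\tfrac\varepsilon2\, q(\nu).$$
It follows that $q(\nu)\le2q(\mu)$, and hence that $\nu$ has relative error at most $\varepsilon$.

Suppose a map $\mathcal R$ sends each $\mu\ge0$ to a nonnegative vector with at most $m$ nonzero entries, with $\mathcal R\mu-\mu$ admissible. Define
$$\iota(a,z)=a\mathbf 1_z,\qquad \nu\oplus\nu'=\mathcal R(\nu+\nu').$$
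At the root of any merge tree, the state minus the true weight vector is a sum of admissible vectors. The error is therefore at most $\varepsilon$, whatever the size of the tree. The same holds if leaves carry arbitrary weight vectors, reduced by $\mathcal R$ on entry.

**A state that cannot be improved is sparse.** Choose a finite subfamily $\mathcal Q_1$ with the same linear span as $\mathcal Q$, and let $q_*$ be its sum. Then $q_*>0$ on $Z$. First suppose that $\mathcal Q$ is finite, and consider the linear program
$$\text{maximize }q_*(p\nu)\quad\text{subject to}\quad \nu\ge0,\quad q\big((p\pm1)(\nu-\mu)\big)\ge0\quad(q\in\mathcal Q). \tag{5}$$
Its query constraints say that $\nu-\mu$ is admissible. The feasible set contains $\mu$. It is compact, because $q_*((1-p)\nu)\le q_*((1-p)\mu)$.

Duality gives multipliers $a_q,b_q\ge0$ such that
$$pq_*+\sum_q a_q(p+1)q+\sum_q b_q(p-1)q\le0\quad\text{on }Z,$$
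with equality on the support of every optimal $\nu$. Put
$$f^+=\tfrac12q_*+\sum_q a_qq,\qquad f^-=\tfrac12q_*+\sum_q b_qq .$$
The left side of the inequality is $p(f^++f^-)+(f^+-f^-)$. Dividing by $f^++f^-$ gives $p+\psi\le0$ for some $\psi\in\Psi$, with equality on the support. By (3), every optimizer has at most $m$ nonzero entries.

Let $\mathcal R\mu$ be the optimizer of least Euclidean norm. Appendix A extends the construction to infinite $\mathcal Q$. Appendix B proves continuity and gives the $2m$ coordinates, completing Lemma 3.

## 4. Few boxes imply few ratios

A function class *$t$-shatters* $A$ if there are levels $b_z$ such that every sign pattern $\sigma$ on $A$ is realized by some $f$ in the class with $\sigma_z(f(z)-b_z)\ge t$.

We use the covering theorem of Alon, Ben-David, Cesa-Bianchi and Haussler (1997). Let $0<t\le R$ and $k\ge1$. If a subset of $[-R,R]^Z$ does not $t/4$-shatter more than $k$ points, it has a sup-norm $t$-net whose logarithmic size is $O(k\log^2(2nR/t))$.

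**The dual multipliers can be given bounded range.** Normalize each nonzero query to have maximum one. By Carathéodory's theorem for cones, each $\psi\in\Psi$ has the form
$$\psi=\frac{\sum_i\sigma_i\lambda_iq_i}{\sum_i\lambda_iq_i},\qquad \sigma_i=\pm1,\quad 1=\lambda_1\ge\lambda_2\ge\cdots>0, \tag{6}$$
with at most $2n$ terms. Let $\Gamma=16n\Delta/\delta$. Cut the list wherever $\lambda_i/\lambda_{i+1}\ge\Gamma$, and rescale the resulting groups so that each such ratio equals $\Gamma$.

Fix $z$ and consider the first group that does not vanish there. Both before and after rescaling, later groups supply at most a fraction $2n\Delta/\Gamma=\delta/8$ of the denominator. Dropping them changes the weighted average of signs in (6) by at most $\delta/4$. Rescaling therefore changes $\psi(z)$ by at most $\delta/2$. All coefficients now lie in $[\Gamma^{-2n},1]$.

Let $f^\pm$ be the rescaled sums over terms of each sign. Put $u=2f^++f^-$ and $u'=f^++2f^-$. The rescaled ratio is
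$$3\tanh\big(\tfrac12(\log u-\log u')\big).$$
Both logarithms belong to
$$\mathcal F=\{\log u:\ u\in\mathcal C,\ e^{-R}\le u\le e^R\},\qquad R=(2n+1)\log\Gamma .$$
Pairs from a $\delta/6$-net of $\mathcal F$ thus give a $\delta$-net of $\Psi$.

**Convexity turns shattering into a box.** Suppose $\mathcal F$ $\delta/24$-shatters $A$ at levels $\log r_z$. For every $\sigma$, some $u_\sigma\in\mathcal C$ then satisfies
$$\sigma_z\big(u_\sigma(z)-r_z\big)\ge(\delta/48)\,r_z\qquad(z\in A).$$
A linear functional with coefficient signs $\sigma$ is at least as large at $u_\sigma|_A$ as anywhere on the box (1) with $\gamma=\delta/48$. By separation, the convex hull of the vectors $u_\sigma|_A$ contains that box. Hence $|A|\le v(\delta/48)$.

The covering theorem now gives a net of $\Psi$ with
$$\log|\mathcal N|\le C\,v(\delta/48)\log^2\frac{n\log\Delta}{\varepsilon}.$$
Lemma 3 proves Theorem 1(b). Appendix C proves part (c).

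**Ridge evidence needs no range assumption.**

**Corollary 4 (Recurrent spectral sparsification).** *Fix a dictionary of $n\ge2$ nonzero vectors in $\mathbb R^d$, and let $0<\varepsilon\le1/4$. A mergeable recurrence storing $O(d\,\varepsilon^{-2}\log^4(n/\varepsilon))$ weighted dictionary vectors maintains*
$$(1-\varepsilon)\sum_z\mu_zzz^\top\preceq\sum_z\nu_zzz^\top\preceq(1+\varepsilon)\sum_z\mu_zzz^\top .$$

*Proof.* Use the queries $z\mapsto(w^\top z)^2$. Every element of $\mathcal C$ is $z\mapsto\|Mz\|^2$ for some matrix $M$. By the Johnson–Lindenstrauss lemma, a matrix with $k=O(\delta^{-2}\log n)$ rows reproduces these $n$ values within a factor $1\pm\delta/8$. Making this replacement for both $f^+$ and $f^-$ changes $\psi$ by at most $\delta/2$.

The new ratio is determined within $\delta/2$ by the signs of $O(n/\delta)$ quadratic polynomials in the $2kd$ matrix entries. Warren's bound gives at most $(CP)^t$ sign patterns for $P$ quadratics in $t$ variables. Hence $\log|\mathcal N|=O(kd\log(n/\delta))$, and Lemma 3 applies. ∎

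Taking incidence vectors gives a deterministic mergeable spectral approximation of a $d$-vertex graph with $O(d\,\varepsilon^{-2}\log^4(d/\varepsilon))$ edges. The count is independent of the weights and of the number of merges. The stored graph need not be a subgraph.

## 5. Every offline quantizer has a recurrent counterpart

We first record a version for signed evidence and additive error.

**Lemma 5 (Bounded queries).** *Let $\mathcal Q$ be a finite family of functions $Z\to[-1,1]$, and let $0<\varepsilon\le1/2$. A mergeable recurrence storing $O(\varepsilon^{-2}\log(2|\mathcal Q|)\log^3n)$ weighted examples maintains $|\nu|\le2|\mu|$ and*
$$|q(\nu)-q(\mu)|\le\varepsilon|\mu|\qquad(q\in\mathcal Q).$$

*Proof.* Apply Lemma 3 to the queries $2\pm q$ with relative error $\varepsilon/2$. Adding and subtracting their guarantees gives both claims.

To construct the net, write $\psi$ as in (6) with $\sum_i\lambda_i=1$, and sample $k=O(\delta^{-2}\log n)$ signed terms according to $\lambda$. By Hoeffding's inequality, some sample approximates the numerator and denominator within $\delta/2$ at every $z$. Denominators are at least one, so the ratio changes by at most $\delta$. There are at most $(4|\mathcal Q|)^k$ possible samples. ∎

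Now let the observation space be arbitrary, and let $g$ map it continuously into a real normed space. A history of positive weight has mean evidence
$$\bar g=\frac{\sum_i a_ig(z_i)}{\sum_i a_i}.$$
A *$B$-bit quantizer with error $\varepsilon$* is a list of $2^B$ vectors such that every possible $\bar g$ is within $\varepsilon$ of one of them.

**Theorem 6 (From offline bits to recurrent coordinates).** *If such a quantizer exists, with $B\ge1$ and $\varepsilon>0$, then a mergeable recurrence with $O(B^6)$ coordinates returns $\bar g$ within $6\varepsilon$ on every history. For at most $N$ unit-weight observations, $O(B^6(B+\log N))$ bits suffice.*

Let $K$ be the convex set of possible means, and let $u_1,\dots,u_{2^B}$ be the codewords. We may assume that each is within $\varepsilon$ of $K$.

**A small subspace absorbs the large directions.** Choose $x_0,x_1,\ldots\in K$ greedily, each more than $2(B+1)\varepsilon$ from the affine hull of its predecessors. If $x_{B+1}$ exists, consider
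$$x_0+\frac1{B+1}\sum_{i\in S}(x_i-x_0),\qquad S\subseteq\{1,\dots,B+1\}.$$
These points lie in $K$. Looking at the last index where two subsets differ shows that they are pairwise more than $2\varepsilon$ apart. There are $2^{B+1}$ of them, which contradicts the quantizer.

The procedure therefore stops at an affine space $E$ of dimension at most $B$. Write
$$u_i=e_i+r_i,\qquad e_i\in E,\quad \|r_i\|\le(2B+4)\varepsilon .$$
This bound leaves $\varepsilon$ to spare for rounding $e_i$.

**Finitely many tests identify a good codeword.** For each pair $i,j$, choose a functional $\varphi_{ij}$ of norm at most one with $\varphi_{ij}(u_i-u_j)=\|u_i-u_j\|$. Put $\|x\|_0=\max_{i,j}|\varphi_{ij}(x)|$.

Distribute each observation's weight over the codewords in proportion to $(5\varepsilon/4-\|g(z)-u_i\|)_+$. This is continuous in $z$. Let $\mu$ be the accumulated weights. Store $|\mu|$ and $\sum_i\mu_ie_i$ exactly, using at most $B+1$ coordinates. Apply Lemma 5 to the queries
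$$i\longmapsto\frac{\varphi_{jk}(r_i)}{(2B+4)\varepsilon}$$
with error $1/(4(2B+4))$. This uses $O(B^2\cdot B\cdot B^3)$ further coordinates.

The state determines $y=(\sum_i\mu_ie_i+\sum_i\nu_ir_i)/|\mu|$, and $\|y-\bar g\|_0\le3\varepsilon/2$. Return a codeword $u_j$ nearest to $y$ in $\|\cdot\|_0$. If $\|u_i-\bar g\|\le\varepsilon$, then
$$\|u_i-u_j\|=\|u_i-u_j\|_0\le2\|y-u_i\|_0\le5\varepsilon .$$
The total error is at most $6\varepsilon$.

For the bit bound, send each observation to a single codeword. Halve the error parameter in Lemma 5 and apply Appendix C with $\Delta=3$.

It remains to store the exact part. The diameter of $K$ is at most $2^{B+1}\varepsilon$, since $2^B$ balls cover each segment in $K$. Choose an Auerbach basis of $E-x_0$, so that basis vectors and coordinate functionals have norm one. The coordinates of $e_i-x_0$ have magnitude $2^{O(B)}\varepsilon$. Round them in advance to multiples of $\varepsilon/B$. Their sums then take $O(B(B+\log N))$ bits. ∎

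## 6. Logistic regression: the small state cannot be affine

Let $\|x\|\le1$, $|y|\le R$ and $\|w\|\le R$, where $R\ge2$. Suppose the loss derivative $\ell'(t,y)$ is bounded by one in absolute value and is 1-Lipschitz in each argument. Logistic loss, with $y=\pm1$, is an example. The gradient profile of a history is
$$G(w)=\sum_i a_i\,x_i\,\ell'(x_i^\top w,y_i).$$
*Profile error $\varepsilon$* means $\sup_{\|w\|\le R}\|\widehat G(w)-G(w)\|\le\varepsilon\sum_i a_i$. Uniform profile control is the hypothesis under which Jenkinson Alvarez (2026, Proposition 9) certifies minimizers after convex continuations.

A *smooth affine recurrence* has a fixed initial state and updates
$$S\leftarrow A(a,z)S+b(a,z),$$
where $(A,b)$ equals $(I,0)$ at $a=0$ and is differentiable in $a$ there. Additive statistics have this form. So do delta rules and linear gates whose step size is proportional to the observation's weight.

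**Theorem 7 (Polynomial closure and an affine obstruction).**

*(a) For every loss above and $0<\varepsilon\le1/2$, a mergeable recurrence with a continuous decoder attains profile error $\varepsilon$ using $O(d^4\varepsilon^{-2}\log^4(R/\varepsilon))$ coordinates.*

*(b) Take logistic loss, $d\ge2$, $R=2d^{3/2}\log8d$ and $\varepsilon=1/(8d^{3/2})$. Suppose a smooth affine recurrence on $\mathbb R^k$, with a continuous decoder, has profile error $\varepsilon$ on all weighted histories. Then*
$$k^2+k+1\ge3\cdot2^{d-3}.$$

At the parameters of part (b), part (a) uses $O(d^7\log^4d)$ coordinates.

**Two nets give the polynomial state.** For $\|u\|\le1$, the query $u^\top x\,\ell'(x^\top w,y)$ is $O(R)$-Lipschitz in $(x,y)$ and $O(1)$-Lipschitz in $(u,w)$. Take nets of mesh $c\varepsilon/R$ and $c\varepsilon$, respectively. Both have logarithmic size $O(d\log(R/\varepsilon))$. Distribute each observation continuously over nearby net points, and apply Lemma 5 with error $c\varepsilon$. The bound $|\nu|\le2|\mu|$ extends the guarantee to all $(u,w)$. This proves (a).

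**Fine interleaving reduces an affine recurrence to a linear sketch.** Use label $-1$ and features $x=(z,1)/\sqrt d$, where $z\in\{0,1\}^{d-1}$. In homogeneous coordinates, the update matrix is $I+aX_z+o(a)$, and $X_z$ has $k^2+k$ free entries.

Given a probability vector $\mu$, cycle through the examples $T$ times with weights $\mu_z/T$. The profile does not depend on $T$. The product of the updates tends to $\exp(\sum_z\mu_zX_z)$ as $T\to\infty$. By continuity of the decoder, two probability vectors with the same $\sum_z\mu_zX_z$ have profiles within $2\varepsilon$.

Let $V$ be the span of the constant function and the entries of $X_z$, viewed as functions of $z$. A vector orthogonal to $V$ with $\ell_1$ norm one is half the difference of two such probability vectors. By $\ell_1$–$\ell_\infty$ duality, every gradient coordinate, as a function of $z$, is within $\varepsilon$ of $V$ in sup norm.

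**That sketch must approximate every parity.** The last gradient coordinate is $d^{-1/2}(1+e^{-x^\top w})^{-1}$. For $J\subseteq\{1,\dots,d-1\}$, put $t=\sum_{i\in J}z_i$. For $1\le j<d$, choose
$$w=2\sqrt d\,\log(8d)\,\big(\mathbf 1_J,\ \tfrac12-j\big).$$
Then $\|w\|\le R$, and the sigmoid is within $1/(8d)$ of $\mathbf 1\{t\ge j\}$. Each such indicator is therefore within $1/(4d)$ of $V$. Since
$$(-1)^t=1+2\sum_{j=1}^{d-1}(-1)^j\,\mathbf 1\{t\ge j\},$$
every parity is within $1/2$ of $V$. The $2^{d-1}$ parities form an orthonormal basis under the uniform distribution, and each has squared projection onto $V$ at least $3/4$. Thus $\dim V\ge\frac34\,2^{d-1}$, proving (b). ∎

## 7. Which unrestricted classes admit bounded replay?

The preceding memories may store unobserved examples, and their size depends on an alphabet or a net. We now require observed examples and allow any alphabet.

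Let $\mathcal Q$ be a class of Boolean functions on a set $Z$, with unit-weight observations. A *bounded replay memory* stores at most $m$ past observations, with $m$ independent of the length $N$. It also stores a control state from a finite set that may depend on $N$. Its update is deterministic and can retain only stored observations or the new one. Its decoder must estimate the frequency of every query within $\varepsilon$.

The Littlestone dimension, written $\operatorname{Ldim}$, is the largest depth of a complete binary tree of test points in which the class realizes every path. The empty class has dimension $-1$.

**Theorem 8 (Replay dichotomy).** *A bounded replay memory exists for every $\varepsilon>0$ if and only if $\operatorname{Ldim}\mathcal Q<\infty$.*

We use the theorem of Shelah and Hodges, as presented by Alon, Livni, Malliaris and Moran (2019). The dimension is infinite exactly when there are arbitrarily long sequences $z_i,q_j$ with $q_j(z_i)=\mathbf 1\{i\le j\}$. This condition is symmetric between queries and observations.

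**Taking majorities raises a bounded rank.** Assume finite dimension. Regard observations as vectors in $\{0,1\}^{\mathcal Q}$. By symmetry, they have finite Littlestone dimension $D$.

For a vector $a$ and a finite set $S\subseteq\mathcal Q$, let $Z[a,S]$ be the observations agreeing with $a$ on $S$. For $0\le j\le D+1$, say that $a$ *has rank $j$* if
$$\operatorname{Ldim}Z[a,S]\ge j\qquad\text{whenever }|S|\le2D+1-j .$$
Observations have rank zero, and no vector has rank $D+1$. A vector of rank $j\le D$ agrees with some observation on any $D+1$ queries. The vectors of rank $j$ therefore have dimension at most $D$.

Put $\eta=\min(\varepsilon,1/4)/(D+1)$ and $M=\lceil4\eta^{-D}\rceil$. Start with $M$ distinct vectors of rank $j$. Whenever a query splits the current set into two parts of fraction at least $\eta$, pass to a part of smaller dimension. After at most $D$ steps, we obtain a set $I$ with $|I|\ge4$ on which every query has minority fraction below $\eta$. Its coordinatewise majority $a$ is within $\eta$ of its mean.

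If $|S|\le2D-j$, at least half of $I$ agrees with $a$ on $S$. Two of these vectors differ on some query. That query splits $Z[a,S]$ into two parts of dimension at least $j$. Hence $a$ has rank $j+1$.

**The ranks give a bounded memory.** At level $j$, keep fewer than $M$ distinct rank-$j$ vectors with positive integer counts. New observations enter level zero. When a level reaches $M$ vectors, find $I$ and subtract its smallest count $t$ from every member. Insert its majority at the next level with count $t|I|$.

Level $D$ never overflows. Total mass at most $N$ leaves each other level, so the accumulated error is at most $D\eta N\le\varepsilon N$. Each stored vector is an iterated majority of at most $M^D$ observations. The counts and the shapes of these majority circuits form the finite control state.

**Thresholds exclude bounded replay.** Now assume infinite dimension, and suppose a memory storing $m$ observations exists. Fix $N$ and take a sufficiently long threshold sequence.

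Color each set of $m+1$ indices by the memory's complete behavior on it. The color records all updates through time $N$, for all control states and stored lists. It also records all decoder answers, rounded to multiples of $\varepsilon$ in $[0,1]$. There are finitely many colors.

Ramsey's theorem gives an arbitrarily large homogeneous set. Discard its largest $m$ indices, which serve to pad smaller tuples. On the remaining indices, the memory's behavior depends only on order comparisons. Every ordered stream of length $N$, together with a query, embeds into these indices. We obtain a comparison-based algorithm that stores $m$ items and estimates ranks within $2\varepsilon N$.

Cormode and Veselý (2020, Section 6) prove that, for sufficiently small fixed $\varepsilon$, any deterministic algorithm of this kind stores $\Omega(\varepsilon^{-1}\log(\varepsilon N))$ items, even with unlimited auxiliary memory. Large $N$ gives a contradiction. ∎

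## 8. Relationship to earlier summaries and lower bounds

**Merge-and-reduce is the closest general result.** The method of Bentley and Saxe (1980) turns offline coresets into deterministic streaming coresets with $O(s(c\varepsilon/\log N)\log N)$ examples. Karnin and Liberty (2019) develop such bounds for learning problems. Corollary 2 removes $N$ from the number of examples. Full mergeability was formalized by Agarwal et al. (2013), whose general fully mergeable range summaries are randomized. Randomization also reduces length dependence for spectral sparsification (Kyng et al., 2017) and clustering (Cohen-Addad et al., 2023).

**Length-independent deterministic states were known for particular problems.** Examples include frequent items (Misra and Gries, 1982), additive covariance approximation (Liberty, 2013), and bounded-universe quantiles (Shrivastava et al., 2004; Gupta et al., 2024). Polynomial statistics give additive states for generalized linear models (Huggins et al., 2017). Paying for error from a bounded potential is already the idea behind the first two algorithms. The new step is to construct such a potential for an arbitrary query family. To our knowledge, no general length-independent deterministic reduction was previously available. Feng and Meng (2026) show a gap between describing and maintaining a sliding-window count, which is a different update model.

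**Several proof ingredients are borrowed.** The exponential tie estimate comes from random-shift clustering (Miller, Peng and Xu, 2013). Borsuk–Ulam bounds for continuous encoders go back to DeVore, Howard and Micchelli (1989). Lemma 5 uses Maurey's sampling argument, and Theorem 6 uses the pairwise tests of Yatracos (1985). The orthogonality argument in Theorem 7 follows the pattern of Barron (1993). Theorem 8 uses the good sets of Malliaris and Shelah (2014) and a rank related to the irreducibility of Ghazi et al. (2021). Its randomized predecessor is the characterization of adversarially robust sampling by Alon et al. (2021).

**Scope.** The bounds in Theorem 1 differ by logarithmic factors in both size and accuracy, and we do not claim that the exponent six in Theorem 6 is optimal. When $N$ is polynomial in $n$, merge-and-reduce already gives comparable or smaller bounds. A fixed number of coordinates still uses $O(\log N)$ bits per weight; deterministic counting can require this (Wang, 2025). For finite query families, an update solves a linear program and a least-norm problem of size polynomial in $n$ and $|\mathcal Q|$. In Section 6 those sizes are exponential in $d$. Theorem 7(b) concerns one affine recurrence, not stacked nonlinear layers.

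**Conclusion.** Exact closure is rare, but approximate closure of additive evidence follows from offline compressibility. A fixed priority on examples lets each recompression pay for its own error, so the number of stored examples need not grow with the length of the history.

## Appendix A. Infinite query families need only finitely many exchanges

Choose finite subfamilies $\mathcal Q_1\subseteq\mathcal Q_2\subseteq\cdots$ whose union is dense in $\mathcal Q$, with $\mathcal Q_1$ as in Section 3. Fix $A\subseteq Z$ of size $m+1$. Let $\nu^j$ solve (5) for $\mu=\mathbf 1_A$, using only the constraints from $\mathcal Q_j$. Section 3 shows that every optimizer of this program has at most $m$ nonzero entries.

The feasible sets lie in one compact set. Pass to a subsequence with $\nu^j\to\nu$, and put $\xi_A=\nu-\mathbf 1_A$. This vector is nonnegative outside $A$. By density, it is admissible for all of $\mathcal Q$.

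We claim that $q_*(p\xi_A)>0$. Otherwise, (4) gives $q(p\xi_A)=q(\xi_A)=0$ for every $q\in\mathcal Q_1$, and hence for every $q\in\mathcal Q$. For large $j$,
$$\nu^j-\tfrac12\xi_A=\big(\nu^j-\tfrac12\nu\big)+\tfrac12\mathbf 1_A$$
would then be a nonnegative optimizer whose support contains $A$. This is impossible.

Let $\mathcal D$ be the polyhedral cone generated by the finitely many vectors $\xi_A$. All its elements are admissible. Define $\mathcal R\mu$ as the least-norm maximizer of $q_*(p\nu)$ on the compact set $(\mu+\mathcal D)\cap\mathbb R_+^Z$. If its support contained an $(m+1)$-element set $A$, adding a small multiple of $\xi_A$ would increase the objective. Thus $\mathcal R\mu$ has at most $m$ nonzero entries.

## Appendix B. Continuity and coordinates

For a fixed matrix $M$, Hoffman's theorem (1952) implies that $\{\nu:M\nu\ge b\}$ is Lipschitz in $b$ in Hausdorff distance, wherever it is nonempty.

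In both constructions of $\mathcal R$, the feasible set has this form, with $b$ linear in $\mu$. The optimal value is therefore continuous in $\mu$. Adding the constraint that the objective attains this value shows that the compact convex set of optimizers is also Hausdorff-continuous. Its unique least-norm point is continuous.

Assign distinct real numbers $t_z$ to the examples, and encode a state by
$$\nu\longmapsto\Big(\sum_z\nu_zt_z^j\Big)_{j=0}^{2m-1}.$$
Any collection of at most $2m$ columns of this Vandermonde matrix is independent, and there are finitely many such collections. On vectors with at most $m$ nonzero entries, the encoding is therefore injective with a Lipschitz inverse. Extend that inverse coordinatewise to a Lipschitz map on $\mathbb R^{2m}$, and take positive parts. Composing with $\mathcal R$ gives a continuous merge operation. The decoder $\nu\mapsto(q(\nu))_q$ is continuous for each query.

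## Appendix C. Finite precision

Let $\eta=\varepsilon/(4N)$. Store leaves exactly. After each merge, round all weights down to multiples of $\eta/(m\Delta)$. We claim that a subtree with $k$ merges, true weights $\mu$ and state $\nu$ satisfies
$$|q(\nu-\mu)|\le q\big(p(\nu-\mu)\big)+2k\eta\,q(\mu)\qquad(q\in\mathcal Q). \tag{7}$$

Add the inequalities for the two children and apply $\mathcal R$. This gives (7) with $k-1$ in place of $k$, before rounding.

If $q(\mu)=0$, that inequality forces $q(\nu)=0$, and rounding preserves this. Otherwise, unit weights give $q(\mu)\ge\max_zq(z)/\Delta$. Rounding then changes each of $q(\nu)$ and $q(p\nu)$ by at most $\eta q(\mu)$. This proves (7).

Since $k\le N$,
$$|q(\nu)-q(\mu)|\le\tfrac\varepsilon2\big(q(\nu)+q(\mu)\big).$$
Hence $q(\nu)\le2q(\mu)$, and the relative error is at most $2\varepsilon$. Choosing a query positive at $z$ shows that $\nu_z\le2N\Delta$. Each stored example and its weight therefore take $O(\log(nN\Delta/\varepsilon))$ bits, which proves Theorem 1(c).
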